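# A First-Moment Proof of Convergence to Local Min-Max Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of *A Provably Convergent and Practical Algorithm for Min-Max Optimization with Applications to GANs*. The theorem states that a stochastic accept/reject algorithm finds a local min-max equilibrium of any $b$-bounded loss with $L$-Lipschitz gradient in $\mathrm{poly}(1/\varepsilon,d,b,L)$ evaluations. Our proof 1) bounds the expected number of accepted proposals by a counting argument, and 2) charges every way the algorithm can fail to that one expectation. Its only probabilistic tools are linearity of expectation, the variance of a sample mean, and Markov's inequality. The same argument proves the later, dimension-independent version of the theorem.

## 1 Introduction

Consider the problem $\min_x\max_y f(x,y)$ for a bounded smooth loss $f:\mathbb R^d\times\mathbb R^d\to\mathbb R$ with no convexity or concavity. Global solutions are intractable, and local saddle points need not exist. The paper named above, which we call *the original paper*, proposes a tractable equilibrium in which the max-player moves along paths that raise $f$ quickly and the min-player draws its moves at random. Its Theorem 2.3 shows that a first-order algorithm reaches such an equilibrium from any starting point.

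The original proof consists of five propositions and two lemmas. It uses a vector Azuma–Hoeffding inequality, a burn-in period for the annealing, three families of bad events, and a tail bound for runs of rejections. Its parameters constrain one another circularly: the rejection limit and the oracle failure probability must be chosen in terms of the number of iterations, which depends on both.

**Our contributions.** We prove the same theorem, for the same algorithm, without these devices (Theorem 2.3). The proof covers every temperature and every step size of the min-player. It rests on two inequalities for a version of the run with bounded oracle errors:

$$\mathbb E A\le(1+\tau)(1+8b/\varepsilon),\qquad R\cdot\mathbb E p^\star\le\mathbb E A .$$

Here $A$ is the number of accepted proposals, $\tau$ is the temperature, $R$ is the number of consecutive rejections that stops the algorithm, and $p^\star$ is the probability that a fresh proposal improves on the output. The hyperparameters can then be chosen one after another. Appendix A contains the complete proof, which invokes no outside result.

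This proof yields a polynomial of higher degree than the count $\tilde O(d^2L^2b^6\varepsilon^{-11})$ recorded inside the original proof. The theorem specifies no degree, but Appendix B.1 shows that two substitutions give $\tilde O(d^2L^2b^6\varepsilon^{-9})$.

**Related work**

*Greedy max-players.* Increasing paths and a slowly growing tolerance appear in the second-order method of Mangoubi & Vishnoi (2021). The closest work besides the original paper is its later version, Keswani et al. (2022). That version uses Euclidean ascent to remove the dependence on $d$, and keeps the division of the proof into an oracle count and an equilibrium argument. We derive its theorem in Appendix B.2. From these papers we take the geometric part of the argument: the ascent gives a lower bound on the simulated loss, and the simulated loss equals $f$ at a nearly stationary point. Our contribution is the probabilistic accounting.

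*Counting successful steps.* Bounding expected running time through the number of successful iterations is standard for methods with random models (Cartis & Scheinberg, 2018). Our second inequality adapts the idea behind converting mistake-bounded learners into batch learners (Angluin, 1988; Littlestone, 1989), with acceptances in the role of mistakes. Comparing two runs that agree until a bad event is a standard coupling; see Bellare & Rogaway (2006). The estimate for one ascent step is of the kind used for sign descent (Bernstein et al., 2018).

## 2 Theoretical results

Let $f=\frac1m\sum_{j=1}^m f_j$, where $|f_j|\le b$ and $\nabla f_j$ is $L$-Lipschitz in each of $x$ and $y$ in the Euclidean norm, with $b,L>0$. The oracles $F$, $G_x$ and $G_y$ average $f_j$, $\nabla_xf_j$ and $\nabla_yf_j$, respectively, over a fresh batch of independent uniform indices. The batch size is $n$ for $F$ and $G_y$, and $1$ for $G_x$.

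The original theorem is proved with ADAM parameters $\beta_1=\beta_2=\delta=0$, so an ADAM step follows the coordinatewise sign of the gradient. Any fixed convention $\operatorname{sgn}0\in[-1,1]$ will do. With these parameters, and with the indexing tidied, Algorithms 2 and 3 of the original paper read as follows.

---

**Algorithm 1** The accept/reject algorithm

**input:** a point $(x,y)$ and $\varepsilon>0$

**hyperparameters:** $\alpha,h,\eta,\tau,R$ (originally $\alpha,\hat\alpha,\eta,\tau_1,r_{\max}+1$)

Set $\lambda\leftarrow\varepsilon/2$ and $f_{\rm old}\leftarrow\infty$. For $i=1,2,\dots$:

1. *Propose.* Set $\Delta\leftarrow-\alpha\operatorname{sgn}G_x(x,y)$, $x'\leftarrow x+\Delta$ and $y'\leftarrow y$.
2. *Ascend.* Draw $g\leftarrow G_y(x',y')$. If $\|g\|_1>(1+\eta)\lambda$, set $y'\leftarrow y'+h\operatorname{sgn}g$ and repeat this line.
3. *Evaluate.* Set $f_{\rm new}\leftarrow F(x',y')$. Toss a coin that shows heads with probability $e^{-i/\tau}$.
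4. *Decide.* If $f_{\rm new}\le f_{\rm old}-\varepsilon/4$ or the coin shows heads, accept by setting $(x,y,f_{\rm old},\lambda)\leftarrow(x',y',f_{\rm new},(1+\eta)^2\lambda)$. Otherwise reject.
5. *Stop.* After $R$ consecutive rejections, return $(x^\star,y^\star)=(x,y)$.

---

### 2.1 Convergence guarantees

The next two definitions are those of the original paper.

**Definition 2.1.** Let $\lambda>0$ and $T\ge0$. A continuous path $\gamma:[0,T]\to\mathbb R^d$ is *$\lambda$-increasing at $x$* if it is differentiable with $\|\gamma'\|_\infty\le1$ outside a finite set, and the right derivative of $t\mapsto f(x,\gamma(t))$ exceeds $\lambda$ on $[0,T)$. The *simulated loss* $\mathcal L_\lambda(x,y)$ is the supremum of $f(x,\gamma(T))$ over such paths with $\gamma(0)=y$.

If $\|\nabla_yf(x,y)\|_1<\lambda$, the same bound holds near $y$. Hölder's inequality then rules out every such path with $T>0$. Hence

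$$\|\nabla_yf(x,y)\|_1<\lambda\quad\Longrightarrow\quad\mathcal L_\lambda(x,y)=f(x,y).\tag{1}$$

**Definition 2.2.** Given distributions $\mathcal D_{x,y}$ on $\mathbb R^d$, a point $(x,y)$ is a *$\lambda$-local min-max equilibrium* with respect to $\mathcal D$ if

$$\|\nabla_yf(x,y)\|_1\le\lambda\quad\text{and}\quad\Pr_{\Delta\sim\mathcal D_{x,y}}\big[\mathcal L_\lambda(x+\Delta,y)<\mathcal L_\lambda(x,y)-\lambda\big]<\lambda .$$

**Theorem 2.3.** *Fix $\varepsilon,\tau>0$ and $\alpha\in\mathbb R$, and let $\mathcal D_{x,y}$ be the law of $-\alpha\operatorname{sgn}G_x(x,y)$. There are values of $\eta,R,h,n$ such that, from any initial point, the following holds with probability at least $9/10$. Algorithm 1 stops after $\mathrm{poly}(1/\varepsilon,d,b,L,\tau)$ function and gradient evaluations, and its output is an $\varepsilon^\star$-local min-max equilibrium with respect to $\mathcal D$ for some $\varepsilon^\star\in[\varepsilon/2,\varepsilon]$.*

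The original theorem is the case of constant $\tau$ and $\alpha=1$. Its printed statement omits the factor $1/m$ in $f$ and the minus sign in $\mathcal D$, both of which appear in that paper's setup and algorithm. As in the original proof, the evaluation count holds on the success event. No sure bound is possible, because the coins can show heads for arbitrarily long.

## 3 Key ideas in the proof

We analyze a *corrected run*, in which any answer of $F$ or $G_y$ with a large error is replaced by the exact value. In this run every ascent is short and traces a $\lambda$-increasing path, with no exceptional event.

**Step 1: Count acceptances using the stored value.** We follow $f_{\rm old}$ rather than the true loss. After the first iteration it lies in $[-b,b]$, and an acceptance lowers it by at least $\varepsilon/4$ unless the coin shows heads. The expected number of heads over all time is at most $\tau$. This bounds $\mathbb EA$ independently of $\eta,R,h,n$, which removes the circular choice of parameters.

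**Step 2: Charge the final rejections to acceptances.** A proposal that lowers the simulated loss by more than $\varepsilon/2$ is always accepted. If $p_i$ is the chance of drawing such a proposal at iteration $i$, then $\mathbb E\sum_ip_i\le\mathbb EA$. The algorithm spends its last $R$ iterations at the output, so the sum is at least $Rp^\star$. No conditioning on the stopping time is needed.

**Step 3: Apply Markov's inequality.** Three things can go wrong: the tolerance passes $\varepsilon$, the probability $p^\star$ is large, or an answer is corrected. The probability of each is at most $\mathbb EA$ times a factor that we make small through $\eta$, $R$ and $n$, in that order.

## 4 Conclusion

One expectation controls the running time, the final tolerance and the quality of the output. The argument uses smoothness only in $y$. It needs nothing from the min-player beyond a fresh sample from $\mathcal D_{x,y}$ at each iteration, so it applies to other proposal rules as well.

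## A Main result

**Setting parameters.** Put $K=(1+\tau)(1+8b/\varepsilon)$ and $\sigma=\max(b,2\sqrt{dbL})$. Define, in order,

$$\eta=\frac1{100K},\qquad R=\Big\lceil\frac{60K}{\varepsilon}\Big\rceil,\qquad\theta=\frac{\eta\varepsilon}4,\qquad h=\frac{\theta}{Ld},$$

$$J=2+\frac{4b}{\varepsilon h},\qquad N=(1+RK)J,\qquad n=\Big\lceil\Big(\frac{30N\sigma}{\theta}\Big)^2\Big\rceil .$$

Note that $\theta\le\varepsilon/8$. Since $\lambda\ge\varepsilon/2$ throughout the algorithm, we also have $\eta\lambda\ge2\theta$.

A *query* is a call to $F$ or $G_y$. Its *error* is $|F-f|$ or $\|G_y-\nabla_yf\|_1$ at the queried point.

**Proposition A.1.** *At any point, a query has error greater than $\theta$ with probability at most $1/(30N)$.*

*Proof.* We first bound the gradients by Landau's classical argument. Let $u$ be a Euclidean unit vector and $\rho=\sqrt{b/L}$. By the mean value theorem, $\langle\nabla_yf_j(x,\cdot),u\rangle\le b/\rho$ somewhere on the segment $[y-\rho u,y+\rho u]$. At $y$ this quantity is therefore at most $b/\rho+L\rho$, which gives $\|\nabla_yf_j\|_2\le2\sqrt{bL}$.

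Independence within the batch now gives $\mathbb E\|G_y-\nabla_yf\|_2^2\le4bL/n$ and $\mathbb E|F-f|^2\le b^2/n$. Since $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$, either error has expectation at most $\sigma/\sqrt n\le\theta/(30N)$. Apply Markov's inequality. $\square$

The *corrected run* uses the same random batches and coins as Algorithm 1, but replaces each answer with error greater than $\theta$ by the exact value. All its errors are at most $\theta$, and its values $f_{\rm new}$ lie in $[-b,b]$. If it makes no correction, it is identical to the actual run. The next three statements concern the corrected run.

**Proposition A.2.** *Each iteration makes at most $J$ queries, and its ascent ends at a point $y'$ with*

$$f(x',y')\le\mathcal L_\lambda(x',y),\qquad\|\nabla_yf(x',y')\|_1<(1+\eta)^2\lambda .$$

*Proof.* Consider a step from $z$ in direction $v=\operatorname{sgn}g$. We have $\|v\|_\infty\le1$, $\|v\|_2^2\le d$ and $\langle g,v\rangle=\|g\|_1>(1+\eta)\lambda$. For $0\le t\le h$,

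$$\frac{\mathrm d}{\mathrm dt}f(x',z+tv)\ \ge\ \langle\nabla_yf(x',z),v\rangle-Ldh\ \ge\ \|g\|_1-2\theta\ >\ \lambda .\tag{2}$$

Each step thus raises $f$ by at least $\varepsilon h/2$. So there are at most $4b/(\varepsilon h)$ steps, and at most $J$ queries. By (2), the steps form a $\lambda$-increasing path from $y$ to $y'$, which gives the first inequality. The exit test gives $\|\nabla_yf(x',y')\|_1\le(1+\eta)\lambda+\theta<(1+\eta)^2\lambda$. $\square$

**Lemma A.3.** *The number $A$ of acceptances satisfies $\mathbb EA\le K$, and there are at most $1+RA$ iterations. In particular, the run stops almost surely and makes at most $N$ queries in expectation.*

*Proof.* Toss the coins for all $i\ge1$ in advance. The number $H$ of heads has mean $\sum_{i\ge1}e^{-i/\tau}\le\tau$.

Divide the acceptances into consecutive blocks, starting a block at the first acceptance and at each acceptance whose coin shows heads. Within a block, each further acceptance lowers $f_{\rm old}\in[-b,b]$ by at least $\varepsilon/4$. Hence $A\le(1+H)(1+8b/\varepsilon)$, and $\mathbb EA\le K$.

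The first iteration accepts, because $f_{\rm old}=\infty$. Within $R$ iterations of any acceptance, the run accepts again or stops. This gives at most $1+RA$ iterations, each with at most $J$ queries. $\square$

Call $\Delta$ *improving* at the state $(x,y,\lambda)$ if

$$\mathcal L_\lambda(x+\Delta,y)<\mathcal L_\lambda(x,y)-\varepsilon/2 .$$

Let $p(x,y,\lambda)$ be the probability that $\Delta\sim\mathcal D_{x,y}$ is improving. Write $\varepsilon^\star$ for the final value of $\lambda$, and put $p^\star=p(x^\star,y^\star,\varepsilon^\star)$.

**Lemma A.4.** *The output satisfies $\|\nabla_yf(x^\star,y^\star)\|_1<\varepsilon^\star$, and $R\cdot\mathbb Ep^\star\le\mathbb EA$.*

*Proof.* After the first iteration, the current state always comes from an acceptance, which multiplied $\lambda$ by $(1+\eta)^2$. Proposition A.2 therefore gives $\|\nabla_yf(x,y)\|_1<\lambda$, proving the first claim. By (1), we also have $\mathcal L_\lambda(x,y)=f(x,y)\le f_{\rm old}+\theta$.

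If the proposal at an iteration $i\ge2$ is improving, Proposition A.2 yields

$$f_{\rm new}\ \le\ \mathcal L_\lambda(x+\Delta,y)+\theta\ <\ \mathcal L_\lambda(x,y)-\frac\varepsilon2+\theta\ \le\ f_{\rm old}-\frac\varepsilon2+2\theta\ \le\ f_{\rm old}-\frac\varepsilon4 ,\tag{3}$$

so the proposal is accepted.

For $i\ge2$, let $p_i$ be the value of $p$ at the start of iteration $i$, with $p_i=0$ if the run has stopped. The proposal is a fresh sample, so

$$\mathbb Ep_i=\Pr[\text{iteration $i$ occurs and its proposal is improving}]\le\Pr[\text{iteration $i$ occurs and accepts}].$$

Summing gives $\mathbb E\sum_{i\ge2}p_i\le\mathbb EA$. The last $R$ iterations are rejections, so they all have $i\ge2$ and start from the final state. Thus $Rp^\star\le\sum_{i\ge2}p_i$. $\square$

*Proof of Theorem 2.3.* In the corrected run, Markov's inequality and Lemmas A.3 and A.4 give

$$\Pr[A>30K]\le\frac1{30},\qquad\Pr[p^\star\ge\varepsilon/2]\le\frac{2K}{\varepsilon R}\le\frac1{30}.$$

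Each query uses a fresh batch, so Proposition A.1 and Lemma A.3 give

$$\Pr[\text{some answer is corrected}]\le\sum_{k\ge1}\frac{\Pr[\text{a $k$th query is made}]}{30N}\le\frac1{30}.$$

With probability at least $9/10$, none of these three events occurs. The actual run then equals the corrected run, and

$$\frac\varepsilon2\ \le\ \varepsilon^\star=\frac\varepsilon2(1+\eta)^{2A}\ \le\ \frac\varepsilon2e^{0.6}\ <\ \varepsilon .$$

Lemma A.4 gives the first condition of Definition 2.2. A proposal that lowers $\mathcal L_{\varepsilon^\star}$ by more than $\varepsilon^\star$ is improving, so such proposals have probability at most $p^\star<\varepsilon/2\le\varepsilon^\star$. This is the second condition.

Finally, the run uses at most $(1+30RK)(Jn+1)$ evaluations of the functions $f_j$ and their gradients. By the parameter choices, this is bounded by a polynomial in $1/\varepsilon,d,b,L,\tau$. $\square$

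## B Extensions

Neither extension is needed for Theorem 2.3.

### B.1 A sharper evaluation count

**Proposition B.1.** *If $b,L\ge1\ge\varepsilon$ and $\tau$ is constant, the hyperparameters and batch sizes can be chosen so that Theorem 2.3 holds with $\tilde O(d^2L^2b^6\varepsilon^{-9})$ evaluations.*

*Proof.* We make two substitutions in Appendix A.

First, take $R=\lceil(2/\varepsilon)\log(30K)\rceil$ and define $N$ accordingly. Suppose an acceptance produces a state with $p\ge\varepsilon/2$. By (3), this state is returned with conditional probability at most $(1-p)^R\le1/(30K)$. Summing over acceptances gives $\Pr[p^\star\ge\varepsilon/2]\le\mathbb EA/(30K)\le1/30$.

Second, use the following case of Pinelis (1994, Theorem 3.5). If $X_1,\dots,X_n$ are independent mean-zero Euclidean vectors with $\|X_j\|_2\le c$, then for $t>0$,

$$\Pr\Big[\Big\|\frac1n\sum_jX_j\Big\|_2\ge t\Big]\le2e^{-nt^2/(2c^2)}.$$

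Apply this with $(c,t)=(2b,\theta)$ for $F$ and $(c,t)=(4\sqrt{bL},\theta/\sqrt d)$ for $G_y$. Proposition A.1 then holds with the separate batch sizes

$$n_F=\lceil8b^2\theta^{-2}\log(60N)\rceil,\qquad n_G=\lceil32dbL\,\theta^{-2}\log(60N)\rceil .$$

The rest of the proof is unchanged, and the count is at most $(1+30RK)(Jn_G+n_F+1)$. The claim follows from $RK=\tilde O(b\varepsilon^{-2})$, $J=O(db^2L\varepsilon^{-3})$, $n_G=\tilde O(db^3L\varepsilon^{-4})$ and $n_F=\tilde O(b^4\varepsilon^{-4})$. $\square$

### B.2 The dimension-independent version

Keswani et al. (2022) use three accuracy parameters $\varepsilon,\delta,\omega>0$ and modify the setting as follows.

- Paths have Euclidean speed at most $1$ and raise $f$ at rate at least $\lambda$.
- Proposals come from arbitrary distributions $Q_{x,y}$. As their definition implicitly does, we assume the relevant events are measurable.
- The ascent sets $y'\leftarrow y'+sg$ while $\|g\|_2>(1+\eta)\lambda$, where $1+\eta=(1-2sL)^{-1}$.
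- The acceptance test uses $\delta/4$ in place of $\varepsilon/4$, and iterations are numbered from $0$.

**Theorem B.2** (Keswani et al., 2022). *For suitable hyperparameters, with probability at least $9/10$ this algorithm stops after $\mathrm{poly}(b,L,1/\varepsilon,1/\delta,1/\omega,\tau)$ evaluations and samples, and the following holds for some $\varepsilon^\star\in[\varepsilon/2,\varepsilon]$. No $\varepsilon^\star$-increasing path at $x^\star$ leaves $y^\star$, and*

$$\Pr_{\Delta\sim Q_{x^\star,y^\star}}\big[\mathcal L_{\varepsilon^\star}(x^\star+\Delta,y^\star)<\mathcal L_{\varepsilon^\star}(x^\star,y^\star)-\delta\big]\le\omega .$$

*Proof.* Follow Appendix A, measuring gradients and their errors in the Euclidean norm. Set

$$K=(1+\tau)\Big(1+\frac{8b}\delta\Big),\qquad\sigma=\max(b,2\sqrt{bL}),\qquad\eta=\frac1{100K},\qquad R=\Big\lceil\frac{30K}\omega\Big\rceil,$$

$$\theta=\min\Big(\frac{\eta\varepsilon}4,\frac\delta8\Big),\qquad s=\frac{\eta}{2L(1+\eta)},\qquad J=2+\frac{8b}{s\varepsilon^2},$$

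and define $N$ and $n$ as before. The arguments for (1) and Proposition A.1 still apply, and the factor $\sqrt d$ is no longer needed.

For $v=g/\|g\|_2$ and $0\le t\le s\|g\|_2$, inequality (2) becomes

$$\frac{\mathrm d}{\mathrm dt}f(x',z+tv)\ \ge\ (1-sL)\|g\|_2-\theta\ >\ (1+\eta/2)\lambda-\theta\ \ge\ \lambda .$$

Each step has length at least $s\varepsilon/2$, so it gains at least $s\varepsilon^2/4$. Proposition A.2 follows with the new $J$.

Lemmas A.3 and A.4 hold with $\delta$ in place of $\varepsilon$ in the block count, in the definition of an improving proposal, and in (3). The coin at iteration $0$ is omitted from $H$, since that iteration accepts regardless. Markov's inequality gives $\Pr[p^\star\ge\omega]\le K/(R\omega)\le1/30$. The other two failure probabilities, the range of $\varepsilon^\star$ and the evaluation count are bounded as before. None of the parameters depends on $d$. $\square$
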